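# THE SQUARE-ROOT BARRIER FOR THE SPLIT COMMON SOLUTION PROBLEM OF MONOTONE OPERATOR EQUATIONS WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Hilbert space; Monotone operator; Noisy data; Regularization; Computational complexity

**ABSTRACT**

We determine how accurately a split system of inverse strongly monotone equations can be solved efficiently from noisy right-hand sides. Suppose that the system is normalized, has a solution of norm at most $R$, and has data with worst-case error $\delta<R$. The least squares method gives residual at most $2\delta$, whereas regularizing the sum of the equations gives $\sqrt{\delta R}$. We prove that $\sqrt{\delta R}$ is the exact threshold of tractability. Improving it by any fixed factor is NP-hard, requires exponentially many operator evaluations in high dimension, and is impossible with finitely many evaluations in $\ell^2$. The square-root order remains NP-hard to beat when every operator is the scalar function $\max\{t,0\}$. For gradients of $\nu$-strongly convex, $1$-smooth functions, we show that the threshold for approximating the least squares value in polynomial time is $(1+\nu)^2/(4\nu)$, unless P = NP.

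## 1. Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_N$ be real Hilbert spaces, let $M_i:\mathcal X\to\mathcal Y_i$ be bounded and linear, and let $F_i:\mathcal Y_i\to\mathcal Y_i$ be $\gamma_i$-inverse strongly monotone. The *split common solution problem with multiple output sets* (SCSP-MOS) asks for a solution of

$$F_i(M_ix)=h_i,\qquad i=1,\dots,N. \tag{1}$$

An equation posed in $\mathcal X$ itself corresponds to $M_i=I$. Replace $F_i(y)$, $M_i$, $h_i$ by $\sqrt{\gamma_i}F_i(\sqrt{\gamma_i}y)$, $M_i/\sqrt{\gamma_i}$, $\sqrt{\gamma_i}h_i$, and rescale $x$. We may then assume throughout that

$$\gamma_1=\dots=\gamma_N=1,\qquad \sum_{i=1}^N M_i^*M_i\le I. \tag{2}$$

Suppose that only approximations $h_i^\delta$ of the right-hand sides are known. Given $0<\delta<R$, we call an instance *admissible* if (1) has a solution $s$ with $\|s\|\le R$ and $\sum_i\|h_i^\delta-h_i\|^2\le\delta^2$. The *residual* $\rho$ and the *discrepancy* $D$ are defined by

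$$\rho(x)^2=\sum_{i=1}^N\|F_i(M_ix)-h_i\|^2,\qquad D(x)^2=\sum_{i=1}^N\|F_i(M_ix)-h_i^\delta\|^2 .$$

Since $|\rho-D|\le\delta$ and $D(s)\le\delta$, global minimization of $D$ gives $\rho\le2\delta$. However, $D$ is not convex in general.

Inertial proximal point methods for (1) with exact data were studied in [1]–[3]. The multi-step method of Phan [1] avoids nonconvexity by working with the single monotone operator $G=\sum_iM_i^*F_iM_i$. With exact data, this loses nothing. With noisy data, it can leave a residual of order $\sqrt{\delta R}$ (Example 3.10). We ask whether more inertial terms, a better stopping rule, or a different method can remove this loss.

Regularization of monotone equations and systems is classical; see [4]–[6]. For scalar outputs, minimizing $D$ is the problem of fitting a generalized linear model. In that setting, Frei et al. [7] and Gollakota et al. [8] obtained squared errors of the order of the square root of the optimum. For bi-Lipschitz functions, [8] also gives an approximation ratio of the order of the condition number. Goel et al. [9] and Diakonikolas et al. [10] excluded constant approximation ratios for $\max\{t,0\}$ under complexity assumptions. Query lower bounds for nonlinear systems without monotonicity appear in [11]. To our knowledge, no lower bound matching the square root was known, even for scalar outputs.

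In this paper, we prove that the loss cannot be removed efficiently, and that passing to $G$ is optimal for the class (2), including the constant. Our upper bounds are versions of classical arguments. The contribution is the matching lower bounds in Theorems 3.4–3.7. Their proofs use the hidden-perturbation method of Nemirovsky and Yudin [12], and the subspace encoding of Label Cover due to Guruswami et al. [13], also used by Briët et al. [14].

## 2. Preliminaries

We write $P_C$ for the projection onto a closed convex set $C$, $e_1,e_2,\dots$ for the standard unit vectors, and $[k]=\{1,\dots,k\}$.

**Definition 2.1.**

(i) An operator $F$ is *$\gamma$-inverse strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2$ for all $x,y$. For $\gamma=1$, it is called *firmly nonexpansive*.

(ii) A *proximity operator* is a map $(I+\partial\varphi)^{-1}$ with $\varphi$ proper, convex and lower semicontinuous. Such a map is firmly nonexpansive and is the gradient of a convex function.

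(iii) For $\theta\in(0,1)$, a vector $y\in\mathbb R^k$ is *$\theta$-concentrated* if $\|y\|\le1/\theta$ and $\|y\|_\infty\ge\theta$.

A *Label Cover instance* consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[k]\to[l]$, one for each edge $e$ and endpoint $v$. A labeling $L:V\to[k]$ satisfies $e=\{u,v\}$ if $\pi_{eu}(L(u))=\pi_{ev}(L(v))$. We quote two known results.

**Lemma 2.2.** ([13]; see also [14]) *For every $\zeta>0$ there is an integer $t$ such that, for all $\gamma>0$ and $\theta\in(0,1)$, there are $k,l$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies fewer than $\zeta|E|$ edges, even if:*

*(a) every fiber of every $\pi_{ev}$ has at most $t$ elements;*

*(b) for each $v$ and $a\ne b$, the equality $\pi_{ev}(a)=\pi_{ev}(b)$ holds for at most a fraction $\gamma$ of the edges at $v$;*

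*(c) every set of at least $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.*

**Lemma 2.3.** [15] *For fixed $T>1$, a ball of radius $T$ in $\mathbb R^d$ can be covered by $T^{d+o(d)}$ unit balls as $d\to\infty$.*

The next lemma is the decoding argument of [13], [14] in the form that we need.

**Lemma 2.4.** *For every $\theta\in(0,1)$ there is $k$ such that, given a finite set $V$ and a rational subspace $\mathcal H\subset(\mathbb R^k)^V$, it is NP-hard to distinguish the following cases.*

*(Yes) $\mathcal H$ contains a vector $s=(e_{L(v)})_{v\in V}$.*

*(No) Every $y\in\mathcal H$ has fewer than $\theta|V|$ blocks $y_v$ that are $\theta$-concentrated.*

*Proof.* Apply Lemma 2.2 with $\zeta=\theta^{10}/64$, and choose $\gamma$ so that $\gamma(16t^2/\theta^4)^2\le\theta^2/4$. Define $\mathcal H$ by the equations

$$\sum_{a:\ \pi_{eu}(a)=j}y_u(a)=\sum_{b:\ \pi_{ev}(b)=j}y_v(b),\qquad e=\{u,v\}\in E,\quad j\in[l]. \tag{3}$$

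A labeling that satisfies every edge gives (Yes).

Suppose that (No) fails for some $y\in\mathcal H$, and let $V'$ index its concentrated blocks. For $v\in V'$, put

$$A_v=\{a:|y_v(a)|\ge\theta/(4t)\},\qquad B_v=\{a:|y_v(a)|\ge\theta/2\}.$$

Then $|A_v|\le16t^2/\theta^4$ and $1\le|B_v|\le4/\theta^4$. Call an edge $e$ inside $V'$ good if $\pi_{ev}$ is injective on $A_v$ at both endpoints. By (b) and regularity, at most $\gamma(16t^2/\theta^4)^2|E|$ edges inside $V'$ are not good. By (c), there are at least $\theta^2|E|/4$ good edges.

Let $e=\{u,v\}$ be good. Choose $a$ with $|y_u(a)|\ge\theta$, and set $j=\pi_{eu}(a)$. On each side of (3), the labels outside $A_u$, respectively $A_v$, contribute at most $\theta/4$ in absolute value, and there is at most one other label. Hence the left side has absolute value at least $3\theta/4$, and some $b\in B_v$ satisfies $\pi_{ev}(b)=j$.

Label each $v\in V'$ independently and uniformly from $B_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\theta^8/16$. Thus some labeling satisfies at least $\zeta|E|$ edges. □

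We now construct the operators that give the sharp constants. The last step of the proof is the usual convex interpolation argument; compare [16].

**Lemma 2.5.** *Let $\mathcal E$ be a Hilbert space, $\mu\in(0,1)$, $r>0$ and $b=r\sqrt{\mu(1-\mu)}$. On $\mathcal E\times\mathbb R$, define*

$$F_\emptyset(v,w)=(\mu v,\ q(w)),\qquad q(w)=P_{[0,b]}(w+b).$$

*For every nonempty finite set $\Sigma\subset\mathcal E$, there is a proximity operator $F_\Sigma$ such that*

$$F_\Sigma(v,w)=F_\emptyset(v,w)\ \text{ if }\operatorname{dist}(v,\Sigma)\ge r,\qquad F_\Sigma(s,0)=(\mu s,0)\ \text{ for }s\in\Sigma .$$

*Consequently, if $s\in\Sigma$ and $\operatorname{dist}(v,\Sigma)\ge r$, then*

$$\|F_\Sigma(v,0)-F_\Sigma(s,0)\|^2=\mu^2\|v-s\|^2+b^2\ge\mu r^2. \tag{4}$$

*Proof.* Put $\kappa=\mu(1-\mu)$. Call $y=(v,w)$ *exterior* if $\operatorname{dist}(v,\Sigma)\ge r$, and for such $y$ set

$$p_y=(\mu v,q(w)),\qquad c_y=\tfrac\kappa2\|v\|^2-bq(w).$$

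Call $y=(s,0)$ a *center* if $s\in\Sigma$, and for such $y$ set

$$p_y=(\mu s,0),\qquad c_y=\tfrac\kappa2\|s\|^2-\tfrac12b^2 .$$

Let $y=(v,w)$ and $y'=(v',w')$ be points of either type. Writing $q=q(w)$ and $q'=q(w')$, we find

$$c_{y'}-c_y-\langle y-p_y,\,p_{y'}-p_y\rangle=\tfrac\kappa2\|v'-v\|^2+\Delta, \tag{5}$$

where

$$\Delta=\begin{cases}-(w+b-q)(q'-q),&y,y'\text{ exterior},\\ (w+b-q)q-b^2/2,&y\text{ exterior},\ y'\text{ a center},\\ b^2/2-bq',&y\text{ a center},\ y'\text{ exterior},\\ 0,&y,y'\text{ centers}.\end{cases}$$

The projection inequality gives $(w+b-q)(z-q)\le0$ for all $z\in[0,b]$. Thus $\Delta\ge0$ in the first and last cases. In the two mixed cases, $\Delta\ge-b^2/2$, while $\kappa\|v'-v\|^2\ge\kappa r^2=b^2$. Hence (5) is always nonnegative.

Define $\varphi(p)=\sup_y\{c_y+\langle y-p_y,p-p_y\rangle\}$, where $y$ runs over both types. This function is convex and lower semicontinuous. By (5), $\varphi(p_y)=c_y$ and $y-p_y\in\partial\varphi(p_y)$. Therefore $F_\Sigma=(I+\partial\varphi)^{-1}$ maps $y$ to $p_y$. Finally, (4) follows from $q(0)=b$. □

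For $0\le\nu<1$, put

$$f_\nu(t)=\max\{t,\nu t\},\qquad \kappa_\nu=1-\frac{(1-\nu)^2}{\pi(1+\nu^2)}\ \ge\ 1-\frac1\pi .$$

**Lemma 2.6.** *Let $\xi_1,\xi_2,\dots$ be independent copies of a bounded, nonconstant random variable with mean zero. For every $\eta>0$, all sufficiently small $\theta>0$ have the following property. For every $k$ and every $y\in\mathbb R^k$ that is not $\theta$-concentrated, the sum $X=\sum_ay(a)\xi_a$ satisfies*

$$\mathbb E\,(f_\nu(X)-1)^2\ge\kappa_\nu-\eta .$$

*Proof.* We have $\mathbb EX^2=\|y\|^2\mathbb E\xi_1^2$ and $\mathbb EX^4\le C\|y\|^4$, with $C$ independent of $k$. By Hölder's inequality,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\|y\|$$

for $y\ne0$ and some $c>0$. Also, $\mathbb Ef_\nu(X)=(1-\nu)\mathbb E|X|/2$. Hence there is $B$ such that $\|y\|\ge B$ implies $\mathbb Ef_\nu(X)\ge2$, and so $\mathbb E(f_\nu(X)-1)^2\ge1$.

If the lemma were false, there would therefore be counterexamples $y^j$ with $\|y^j\|\le B$ and $\|y^j\|_\infty\to0$. By the Lindeberg central limit theorem, a subsequence of the corresponding sums converges in distribution to $\tau Z$, where $\tau\ge0$ and $Z$ is standard normal. Their fourth moments are bounded, so the expectations in the lemma converge to

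$$\mathbb E(\tau f_\nu(Z)-1)^2=1-\frac{2\tau(1-\nu)}{\sqrt{2\pi}}+\frac{\tau^2(1+\nu^2)}2\ge\kappa_\nu .$$

This is a contradiction. □

## 3. Main results

In this section, we put $g=\sum_iM_i^*h_i$ and $g^\delta=\sum_iM_i^*h_i^\delta$.

**Remark 3.1.** By (2), we have $\|g-g^\delta\|\le\delta$ and

$$\langle G(x)-G(x'),x-x'\rangle\ge\sum_{i=1}^N\|F_i(M_ix)-F_i(M_ix')\|^2\ge\|G(x)-G(x')\|^2 . \tag{6}$$

In particular, $I-G$ is nonexpansive. Moreover, $\rho$ is $1$-Lipschitz.

The following iteration computes the Lavrentiev regularization of $G(x)=g^\delta$.

**Algorithm 3.2. Step 1.** Choose $z\in\mathcal X$. Set $\mu=\delta/R$, $x_0=z$ and $n=0$.

**Step 2.** Compute

$$x_{n+1}=\frac{x_n-G(x_n)+g^\delta+\mu z}{1+\mu}.$$

**Step 3.** Increase $n$ by one and return to Step 2.

**Theorem 3.3.** *For every admissible instance, Algorithm 3.2 with $z=0$ satisfies*

$$\rho(x_n)\le\sqrt{\delta R}+3R(1+\delta/R)^{-n}.$$

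*Proof.* We first allow any $z$. Step 2 is a contraction with constant $1/(1+\mu)$, and its fixed point $\bar x$ satisfies $G(\bar x)-g^\delta=\mu(z-\bar x)$. Put $z_*=s+(g-g^\delta)/\mu$. Then $\|z_*-s\|\le R$ and $\|z_*\|\le2R$. With $u=\bar x-s$ and $w=z-z_*$, we have $G(\bar x)-G(s)=\mu(w-u)$. From (6), we obtain

$$\rho(\bar x)^2\le\mu\langle w-u,u\rangle\le\frac\mu4\|w\|^2 .$$

Since $\langle w-u,u\rangle\ge0$, we also have $\|w-u\|\le\|w\|$, and hence $\|z-\bar x\|\le\|w\|+R$. It follows that

$$\rho(x_n)\le\frac{\sqrt\mu}2\|z-z_*\|+\big(R+\|z-z_*\|\big)(1+\mu)^{-n}. \tag{7}$$

Taking $z=0$ proves the theorem. □

Thus $(1+\eta)\sqrt{\delta R}$ is reached after a number of steps that depends only on $\eta$ and $\delta/R$. Our main theorem shows that $(1-\eta)\sqrt{\delta R}$ is out of reach. In it, all the $F_i$ equal one fixed operator. The input consists of rational $M_i$, $h_i^\delta$, $\delta$ and $R$, with (2) satisfied.

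**Theorem 3.4.** *Fix $\eta\in(0,1)$ and a rational $\mu\in(0,1)$, and consider inputs with $\delta=\mu R$.*

*(i) There is a proximity operator $F$ on a finite-dimensional space, depending only on $\mu$ and $\eta$, with the following property. Unless P = NP, no polynomial-time algorithm finds, for every admissible instance with $F_1=\dots=F_N=F$, a point $x$ such that*

$$\rho(x)\le(1-\eta)\sqrt{\delta R}.$$

*(ii) Suppose that $\mu<1-1/\pi-\eta$. Let $\mathcal Y_i=\mathbb R$ and $F_i(t)=\max\{t,0\}$ for all $i$. It is NP-hard to distinguish the case in which $D(s)\le\delta$ for some $\|s\|\le R$ from the case in which*

$$D(x)^2\ge\Big(1-\frac1\pi-\eta\Big)\delta R\quad\text{for all }x\in\mathcal X.$$

*Proof.* Both parts start from an instance $(V,\mathcal H)$ of Lemma 2.4, with $\theta$ specified below. Let $\mathcal X=(\mathbb R^k)^V$ and $\Pi=P_{\mathcal H}$. The matrix $\Pi$ is rational and can be computed in polynomial time.

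(i) Choose rational $r,\theta\in(0,1)$ such that $\theta\le\min\{1-r,1/2\}$ and $r^2(1-\theta)>(1-\eta)^2$. Take $F=F_\Sigma$ from Lemma 2.5, with $\mathcal E=\mathbb R^k$ and $\Sigma=\{e_1,\dots,e_k\}$. For each $v\in V$, introduce one equation with

$$M_vx=((\Pi x)_v,0),\qquad h_v^\delta=0. \tag{8}$$

Then $\sum_vM_v^*M_v=\Pi\le I$. Choose a rational $R\ge\sqrt{|V|}$ with $(1-\eta)^2R^2<r^2(1-\theta)|V|$, and set $\delta=\mu R$.

In case (Yes), define $h_v=F(M_vs)=(\mu e_{L(v)},0)$. We have $\|s\|=\sqrt{|V|}\le R$, and the data error is $\mu\sqrt{|V|}\le\delta$. So the instance is admissible.

A vector at distance less than $r$ from $\Sigma$ has norm at most $2$ and a coordinate greater than $1-r$. It is therefore $\theta$-concentrated. If $\Pi x$ has fewer than $\theta|V|$ concentrated blocks, then (4) gives

$$\rho(x)^2\ge(1-\theta)|V|\mu r^2>(1-\eta)^2\delta R .$$

Run the supposed algorithm for its polynomial time bound. Answer "Yes" precisely when it returns a point $x$ for which $\Pi x$ has at least $\theta|V|$ concentrated blocks. We have shown that this happens in case (Yes), and it cannot happen in case (No). Hence P = NP.

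(ii) Let $\xi_1$ equal $1$ with probability $1-\mu$, and $-(1-\mu)/\mu$ with probability $\mu$. Then

$$\mathbb E\xi_1=0,\qquad\mathbb E\xi_1^2=\frac{1-\mu}\mu,\qquad\mathbb E(f_0(\xi_1)-1)^2=\mu .$$

Fix a small $\eta'>0$, and take $\theta\le\eta'$ from Lemma 2.6 with $\nu=0$ and tolerance $\eta'$. Since $\mu$ is rational, $\xi=(\xi_1,\dots,\xi_k)$ can be realized on a finite set $\Omega$ with the uniform distribution. The size of $\Omega$ does not depend on $V$.

Choose a rational $c>0$ with $(1-\eta')\mu\le c^2|\Omega|\le\mu$. For each $(v,\omega)\in V\times\Omega$, introduce one equation with

$$M_{v,\omega}x=c\,\langle(\Pi x)_v,\xi(\omega)\rangle,\qquad h_{v,\omega}^\delta=c. \tag{9}$$

Then $\sum M_{v,\omega}^*M_{v,\omega}=c^2|\Omega|\,(\mathbb E\xi_1^2)\,\Pi\le I$. Positive homogeneity of $f_0$ yields

$$D(x)^2=c^2|\Omega|\sum_{v\in V}\mathbb E\big(f_0(\langle(\Pi x)_v,\xi\rangle)-1\big)^2 . \tag{10}$$

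Choose a rational $R$ with $|V|\le R^2\le(1+\eta')|V|$, and set $\delta=\mu R$. In case (Yes), $\|s\|\le R$ and $D(s)^2\le\mu^2|V|\le\delta^2$. In case (No), Lemma 2.6 gives, for every $x$,

$$D(x)^2\ge(1-\eta')^2(\kappa_0-\eta')\mu|V|\ge\frac{(1-\eta')^2(\kappa_0-\eta')}{1+\eta'}\,\delta R .$$

Since $\kappa_0=1-1/\pi$, a sufficiently small $\eta'$ completes the proof. □

The same threshold holds without any complexity assumption when the operators are given by oracles. A *query algorithm* knows $M_i$, $h_i^\delta$, $\delta$ and $R$. It may be randomized and may perform unlimited computation. In one query it can do one of the following:

- evaluate each $F_i$ at a point of $\mathcal Y_i$;
- evaluate each $(I+t_iF_i)^{-1}$ at a point, with any $t_i>0$;
- evaluate $(I+tG)^{-1}$ at a point, with any $t>0$.

This model includes the algorithm of [1] with any number of inertial terms, and with parameters and stopping time chosen from the past iterates.

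Let $Q_d(\varepsilon)$ be the least worst-case number of queries that gives $\rho(x)\le\varepsilon$, with probability at least $1/2$, on every admissible instance with $\mathcal X=\mathbb R^d$.

**Theorem 3.5.** *Fix $0<\delta<R$. If $\varepsilon>\sqrt{\delta R}$, then $\sup_dQ_d(\varepsilon)<\infty$. If $0<\varepsilon<\sqrt{\delta R}$, then the following hold.*

*(i) $Q_d(\varepsilon)+1\ge\frac12\big(\sqrt{\delta R}/\varepsilon\big)^d$.*

*(ii) If also $\varepsilon>2\delta$, then $Q_d(\varepsilon)\le\big(\sqrt{\delta R}/(\varepsilon-2\delta)\big)^{d+o(d)}$.*

*(iii) Let $\mathcal X=\ell^2$. For every query algorithm that stops almost surely on all inputs, the infimum over admissible instances of the probability that $\rho(x)\le\varepsilon$ is zero.*

*The lower bounds hold already for $N=1$, with $F_1$ a proximity operator and $M_1$ an isometry onto a hyperplane.*

*Proof.* The first assertion follows from Theorem 3.3.

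(i) Put $\mu=\delta/R$ and choose $r$ with $\varepsilon/\sqrt\mu<r<R$. Let $M_1x=(x,0)\in\mathcal X\times\mathbb R$ and $h_1^\delta=0$. For $\|s\|\le R$, take $F_1=F_{\{s\}}$ and $h_1=(\mu s,0)$. This instance is admissible. By (4), $\rho(x)\le\varepsilon$ forces $\|x-s\|<r$.

Fix the random choices of an algorithm that makes at most $Q$ queries, and run it with $F_\emptyset$ in place of $F_1$. To each query attach a point of $\mathcal X$. For an evaluation, take the first component of its argument. For a resolvent of $F_1$, take the first component of the answer. For a resolvent of $G$, take the answer itself. Together with the output, this gives at most $Q+1$ points, none of which depends on $s$.

Suppose that all these points are at distance at least $r$ from $s$. Then each evaluation is unchanged when $F_\emptyset$ is replaced by $F_{\{s\}}$. Each resolvent answer also solves the corresponding equation for $F_{\{s\}}$, whose solution is unique. By induction the two runs coincide, and the algorithm fails on $F_{\{s\}}$.

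For $s$ uniform in the ball of radius $R$, the probability of being within distance $r$ of one of the points is at most $(Q+1)(r/R)^d$. Averaging over the random choices gives $1/2\le(Q+1)(r/R)^d$. Now let $r\downarrow\varepsilon/\sqrt\mu$.

(ii) Take $0<\varepsilon'<\varepsilon-2\delta$ and $T=\sqrt{\delta R}/\varepsilon'$. By Lemma 2.3, the ball of radius $2R$ is covered by $T^{d+o(d)}$ balls of radius $2R/T$. Run Algorithm 3.2 from each center $z$. By (7), after a number of steps independent of $d$, one of the runs has residual at most $\varepsilon-2\delta$. The output with the smallest discrepancy then has residual at most $\varepsilon$. Let $\varepsilon'\uparrow\varepsilon-2\delta$.

(iii) Use the instances from (i) with $s=Re_j$. The run on $F_\emptyset$ almost surely produces finitely many points $v\in\ell^2$. Each of them satisfies $\|v-Re_j\|\ge R-|v_j|>r$ for large $j$. By dominated convergence, the probability of success tends to zero as $j\to\infty$. □

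For strongly monotone operators, the square root is replaced by a multiplicative constant. Given $\nu\in(0,1)$, let $\mathcal F_\nu$ consist of the operators $\nu I+(1-\nu)P$ with $P$ firmly nonexpansive. By the Baillon–Haddad theorem, this class contains the gradients of all $\nu$-strongly convex, $1$-smooth functions. Let $K_\nu=(1+\nu)^2/(4\nu)$ be the Kantorovich constant. Part (i) below is a form of Céa's lemma, and part (ii) shows that no efficient method improves on it.

**Theorem 3.6.** *Let all spaces be finite-dimensional, let $\nu\in(0,1)$ be rational, and let the $h_i^\delta$ be arbitrary.*

*(i) If all $F_i\in\mathcal F_\nu$, then $G(x)=g^\delta$ has a solution $\hat x$, and $D(\hat x)^2\le K_\nu\inf_xD(x)^2$. The vector $(M_i\hat x)_i$ is the fixed point of an explicit contraction with constant $1-\nu$.*

*(ii) For every $1\le K<K_\nu$, there is a gradient $F$ of a $\nu$-strongly convex, $1$-smooth function such that, with all $F_i=F$, approximating $\inf_xD(x)^2$ within the factor $K$ is NP-hard.*

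*(iii) With all $F_i=f_\nu$ on $\mathbb R$, the same approximation problem is NP-hard for every $1\le K<\kappa_\nu K_\nu$.*

*Proof.* (i) Write $M=(M_i)$, $\mathbf F=(F_i)$ and $h^\delta=(h_i^\delta)$ on the product space, and let $W$ be the range of $M$. Since $I-\mathbf F$ is $(1-\nu)$-Lipschitz, the map $y\mapsto P_W(y-\mathbf F(y)+h^\delta)$ is a contraction of $W$. At its fixed point $M\hat x$, the vector $a=\mathbf F(M\hat x)-h^\delta$ is orthogonal to $W$. This means that $G(\hat x)=g^\delta$.

For any $x$, put $u=M(x-\hat x)$ and $f=\mathbf F(Mx)-\mathbf F(M\hat x)$. We may assume $u\ne0$. The definition of $\mathcal F_\nu$ gives $\langle f-\nu u,u-f\rangle\ge0$, so

$$(1+\nu)\langle f,u\rangle\ge\|f\|^2+\nu\|u\|^2\ge2\sqrt\nu\,\|f\|\|u\| .$$

Thus the component of $f$ orthogonal to $u$ has norm at most $\sqrt{1-1/K_\nu}\,\|f\|$. Since $a\perp u$,

$$D(x)^2=\|a+f\|^2\ge\|a\|^2-2\sqrt{1-1/K_\nu}\,\|a\|\|f\|+\|f\|^2\ge\|a\|^2/K_\nu .$$

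(ii) Take $\mu=\nu/(1+\nu)$, a rational $r<1$, and $\theta\le\min\{1-r,1/2\}$. Use the matrices (8) and $F=\nu I+(1-\nu)F_\Sigma$, where $\Sigma=\{e_1,\dots,e_k\}$. Put

$$b_1=\frac{2\nu}{1+\nu},\qquad b_2=\frac{(1-\nu)\sqrt\nu}{1+\nu}.$$

Then $F(e_a,0)=(b_1e_a,0)$, while $F(y,0)=(b_1y,rb_2)$ whenever $y$ is not $\theta$-concentrated. Set $h_v^\delta=(0,-t)$ with rational $t>0$.

In case (Yes), $D(s)^2=|V|(b_1^2+t^2)$. In case (No), $D(x)^2\ge(1-\theta)|V|(rb_2+t)^2$ for all $x$. As $r\to1$ and $t\to b_1^2/b_2$, the ratio of these bounds tends to $1+b_2^2/b_1^2=K_\nu$.

(iii) Put $\alpha=(1-\nu)/(1+\nu)$. Let $\xi_1$ equal $\alpha$ with probability $1/(1+\nu)$, and $-\alpha/\nu$ otherwise. Then $\mathbb E\xi_1=0$ and

$$\mathbb E(f_\nu(\xi_1)-1)^2=1-\alpha^2=1/K_\nu .$$

Use (9), with $c$ small enough for (2). Formula (10) holds with $f_\nu$ in place of $f_0$. By Lemmas 2.4 and 2.6, the ratio between the two cases is at least $(1-\theta)(\kappa_\nu-\eta)K_\nu$, where $\eta$ and $\theta$ can be arbitrarily small. □

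The barrier also affects the error in the solution. Call (1) *$\sigma$-stable*, where $0<\sigma<1$, if

$$\sum_{i=1}^N\|F_i(M_ix)-F_i(M_ix')\|^2\ge\sigma^2\|x-x'\|^2\quad\text{for all }x,x'.$$

Every $x$ with $D(x)\le\delta$ is then within $2\delta/\sigma$ of $s$. By (6), $I-G$ is a contraction with constant $\sqrt{1-\sigma^2}$, and the solution of $G(x)=g^\delta$ is within $\delta/\sigma^2$ of $s$. We show that this squaring of the condition number cannot be avoided with subexponentially many queries.

**Theorem 3.7.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma^2\le c_0$ and $R\ge\delta/\sigma^2$. For every algorithm making at most $Q$ queries, there is an admissible $\sigma$-stable instance on $\mathbb R^d$ for which*

$$\mathbb P\big(\|x-s\|\le c_0\delta/\sigma^2\big)\le(Q+1)2^{-d}.$$

*One can take $N=1$, with $F_1$ the gradient of a $C^\infty$ convex function.*

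*Proof.* Write $u=(u_1,u_2,u_3)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Fix a smooth function $\chi_0$ with $\chi_0(0)=1$ that vanishes on $[1/4,\infty)$. For $a\in\mathbb R^d$ with $\|a\|\le1$, put $\chi(u)=\chi_0(\|u-(a,0,0)\|^2)$ and

$$\Phi_a(u)=\tfrac14\|u\|^2+c\Big[\langle u_1,u_2\rangle+u_3-\chi(u)\big(\langle a,u_2\rangle+u_3\big)\Big].$$

The Hessian of the bracket has operator norm bounded by an absolute constant. We can therefore fix an absolute $c\in(0,1)$ such that $0\le\nabla^2\Phi_a\le I$.

Set $c_0=c^2/2$, $\mu=\sigma^2/c_0\le1$ and $\ell=2\delta/\sqrt\mu$. Let $F_1$ be the gradient of

$$(v,w)\mapsto\ell^2\Phi_a\big((\sqrt\mu\,v,w)/\ell\big),\qquad(v,w)\in\mathbb R^d\times\mathbb R^{d+1}.$$

This function is convex and $1$-smooth, so $F_1$ is firmly nonexpansive. With $M_1x=(x,0)$ and $u_1=\sqrt\mu\,x/\ell$, we get

$$F_1(M_1x)=\big(\mu x/2,\ c\ell(u_1-\chi a),\ c\ell(1-\chi)\big),\qquad\chi=\chi(u_1,0,0).$$

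For differences between two points, $\|\Delta u_1\|\le\|\Delta(u_1-\chi a)\|+|\Delta\chi|$. Hence

$$\|\Delta(F_1M_1)\|\ge\frac{c\ell}{\sqrt2}\|\Delta u_1\|=\sigma\|\Delta x\| .$$

At $s=2\delta a/\mu$, we have $F_1(M_1s)=(\delta a,0,0)$ and $\|s\|\le R$. The instance with $h_1^\delta=0$ is thus admissible.

Whenever $\|v-s\|\ge\delta/\mu$, the value $F_1(v,w)$ agrees with that of the reference operator obtained by deleting the term containing $\chi$. The reference operator does not depend on $a$. Now repeat the proof of Theorem 3.5(i), with $s$ uniform in the ball of radius $2\delta/\mu$ and $r=\delta/\mu=c_0\delta/\sigma^2$. □

**Remark 3.8.** The operators in Theorems 3.4(i) and 3.6(ii) are semialgebraic, by the formula for $\varphi$ in Lemma 2.5 and the Tarski–Seidenberg theorem. They have algebraic coefficients and act on spaces of fixed dimension, so they can be evaluated to any prescribed number of digits in polynomial time. The hardness therefore does not come from evaluating them, and the matching upper bounds are polynomial-time algorithms on the same instances.

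**Remark 3.9.**

(i) There is no barrier for a single unsplit equation. If $N=1$, $M_1=I$ and $z=0$, then the proof of Theorem 3.3 gives $D(\bar x)=\mu\|\bar x\|\le3\delta$.

(ii) Theorem 3.4(ii) applies to least squares fitting of one ReLU, with second moment matrix at most $I$ and a comparison vector of norm at most $R$. It shows that the squared error $O(R\sqrt{\mathrm{opt}})$ is optimal up to an absolute constant, unless P = NP. This concerns algorithms that return a weight vector, which may have any norm.

**Example 3.10.** Let $\mathcal X=\mathbb R$, $R=1$, $0<\delta<1$ and $F_1=F_2=f_0$. Take

$$M_1=\sqrt\delta,\quad M_2=-\sqrt{1-\delta},\quad h=\big(\sqrt{\delta(1-\delta)},\,0\big),\quad h^\delta=\big(\sqrt{\delta(1-\delta)},\,\delta\big).$$

The exact solution is $s=\sqrt{1-\delta}$. However, $g^\delta=0$, and the only zero of $G$ is $0$. Started there, the algorithm of [1] stays there for every choice of inertial parameters, with residual $\sqrt{\delta(1-\delta)}$. A data error of $10^{-6}$ thus produces a residual of about $10^{-3}$. In one dimension, a search repairs this. Theorems 3.4 and 3.5 exclude an efficient repair in general.

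## 4. Conclusion

For the normalized SCSP-MOS with worst-case noise, $\sqrt{\delta R}$ separates accuracies attainable in a dimension-free number of steps from accuracies that are NP-hard and require exponentially many queries. The reduction to one monotone equation used in [1], once regularized, attains this threshold. It also attains the optimal approximation ratio in the class $\mathcal F_\nu$. For the scalar operator $\max\{t,0\}$ and small $\delta/R$, our results place the optimal constant in the squared residual between $1-1/\pi$ and $1$. We have not determined its exact value.
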